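\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\B}{\mathcal{B}}
\newcommand{\SOCKP}{\textbf{(SOCKP)}}
\allowdisplaybreaks

\begin{document}

\title{Tight pseudo-polynomial time bounds for the\\ chance-constrained binary knapsack problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the binary knapsack problem with the constraint $\sum_j\hat a_jx_j+\Omega(\sum_j\sigma_j^2x_j)^{1/2}\le b$, which models stochastic and distributionally robust chance constraints on independent weights. Let $n$ be the number of items, let $U$ bound the optimal profit, and let $S=\min\{b,\lceil\Omega(\sum_j\sigma_j^2)^{1/2}\rceil\}$. For integer data, Ryu and Park gave an exact algorithm with running time $O(n^{2.5}U\,\Omega(\sum_j\sigma_j^2)^{1/2})$.

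We show that, when the means and the capacity are integers, the feasible set is a union of $\lfloor S/2\rfloor+1$ ordinary knapsack sets, and that this number is best possible for every $S$. The running time becomes $O(nSU)$, and $O(nS\min\{U,bS\})$ if the numbers $\Omega^2\sigma_j^2$ are integers too. Our main result is that the latter bound is optimal, up to polynomial factors in $n$ and subpolynomial factors in the other parameters, under the Strong Exponential Time Hypothesis. In particular, for all constants $c$ and $\delta>0$, the hypothesis excludes the running times $O((nU)^cS^{1-\delta})$ and $O(n^cb^{3-\delta})$. The optimal exponent of the capacity is therefore three, whereas it is one for the ordinary knapsack problem.

\medskip\noindent\textbf{Keywords} Chance-constrained knapsack problem $\cdot$ Second-order cone constraint $\cdot$ Pseudo-polynomial algorithm $\cdot$ Fine-grained complexity
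\end{abstract}

\section{Introduction}\label{sec:intro}

In the binary knapsack problem (BKP), each item of a set $N=\{1,\dots,n\}$ has a profit and a weight, and we seek a most profitable subset of total weight at most $b$. Dynamic programming solves it in time $O(nb)$ for integer weights, and in time $O(nU)$ for integer profits, where $U$ is an upper bound on the optimal value \cite{KPP}. When the weights are random, it is natural to require that the selected items fit with a prescribed probability. For independent weights with means $\hat a_j$ and standard deviations $\sigma_j$, several standard models then lead to the problem
\begin{align*}
\SOCKP\quad\text{maximize}\quad&\sum_{j\in N}p_jx_j\\
\text{subject to}\quad&\sum_{j\in N}\hat a_jx_j+\Omega\sqrt{\sum_{j\in N}\sigma_j^2x_j}\le b,\qquad x\in\{0,1\}^n .
\end{align*}

Most algorithms for \SOCKP\ with proven guarantees are approximate. Goyal and Ravi \cite{GR} gave a polynomial-time approximation scheme. Han et al.\ \cite{Han} and Shabtai et al.\ \cite{SRS} gave algorithms whose output may violate the constraint slightly. Kim and Lee \cite{KL} derived a $1/2$-approximation from a non-convex relaxation.

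The closest work to ours is that of Ryu and Park \cite{RP}. Put $V=\sum_j\sigma_j^2$. Assuming that all coefficients, including $\Omega$ and the $\sigma_j$, are integers, they wrote the feasible set as a union of $O(n^{1.5}\Omega\sqrt V)$ ordinary knapsack sets. This gives an exact algorithm with running time $O(n^{2.5}\,\Omega\sqrt V\,U)$. Standard dynamic programs with two-dimensional tables give the alternative bounds $O(nUb)$ and $O(nUV)$. Reductions of square-root terms to families of linear problems had appeared earlier in the work of Bertsimas and Sim \cite{BS} and Nikolova \cite{Nik}.

Lower bounds for pseudo-polynomial algorithms are usually based on the Strong Exponential Time Hypothesis (SETH) \cite{IP} or a weaker relative. Abboud et al.\ \cite{ABHS} proved under SETH that Subset Sum with target $b$ cannot be solved in time $b^{1-\delta}2^{o(n)}$ for any $\delta>0$. Related bounds are known for multidimensional knapsack \cite{DKM} and for bin packing and scheduling \cite{BDW}. The result of \cite{ABHS} applies to the special cases of \SOCKP\ with zero variances or zero means. Both cases can be solved in time $O(nU)$, however, so they do not tell us whether the factor $\Omega\sqrt V$ is needed.

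In this paper, we improve the decomposition and the running time of \cite{RP}, and we prove matching lower bounds. Let $S=\min\{b,\lceil\Omega\sqrt V\rceil\}$.
\begin{enumerate}
\item The feasible set is a union of $\lfloor S/2\rfloor+1$ ordinary knapsack sets, and fewer do not suffice in general (Theorem~\ref{thm:union} and Proposition~\ref{prop:sharp}). Neither $\Omega$ nor the $\sigma_j$ need be integers.
\item The problem can be solved in time $O(nSU)$, which saves a factor of at least $n^{1.5}$. If the numbers $\Omega^2\sigma_j^2$ are integers, the time is $O(nS\min\{U,bS\})$ (Theorem~\ref{thm:alg}).
\item Under SETH, the exponent of $S\min\{U,bS\}$ cannot be lowered, whatever polynomial relation holds between $S$, $U$ and $b$ (Theorem~\ref{thm:lower}). In particular, an essentially linear dependence on $S$ remains necessary even if an arbitrary polynomial dependence on $n$ and $U$ is allowed (Corollary~\ref{cor:times}).
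\end{enumerate}

The first two results are elementary, and most of the paper is devoted to the third. Its hard instances have integer means and integer variances. For the narrower class with integer standard deviations, we prove only that the exponent of $S$ is at least $1/2$ (Corollary~\ref{cor:sigma}).

The outer layer of our reduction follows \cite{ABHS}: variables are grouped, items stand for partial assignments, and linear equations are packed into the profits. Copies of a value are compared by convexity, an idea that goes back to Behrend \cite{Beh}. That method spends one bit of profit on each variable, and we must spend an arbitrarily small fraction of a bit. We do so by letting a single equation carry out many comparisons at different scales, which is the new ingredient. It is combined with multiplication by evaluation and interpolation, due to Toom \cite{Toom}. Costs on separated scales were used by Carstensen \cite{Car} and by Mulmuley and Shah \cite{MS} in lower bounds for parametric shortest paths.

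Section~\ref{sec:prelim} fixes the model and the notation. Section~\ref{sec:union} gives the decomposition and the exact algorithm. Section~\ref{sec:gadget} develops the comparison device, and Section~\ref{sec:lower} derives the lower bounds from it. Section~\ref{sec:concl} concludes with open questions.

\section{Chance constraints and the parameters of the problem}\label{sec:prelim}

Consider the requirement $\mathrm{Prob}\{\sum_ja_jx_j\le b\}\ge\rho$ with $1/2\le\rho<1$. For independent normal weights, it is the constraint of \SOCKP\ with $\Omega=\Phi^{-1}(\rho)$, where $\Phi$ is the standard normal distribution function. If it must hold for every distribution with the given means and diagonal covariance matrix, then it is the same constraint with $\Omega=\sqrt{\rho/(1-\rho)}$ \cite{CE}.

Throughout, $p_j$, $\hat a_j$ and $b$ are nonnegative integers with $\hat a_j\le b$, while $\Omega^2$ and $\sigma_j^2$ are nonnegative rationals. We put $v_j=\Omega^2\sigma_j^2$. For a vector $c$ indexed by the items, we write $c(x)=\sum_jc_jx_j$. The feasible set is
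\[
\B=\{x\in\{0,1\}^n\mid \hat a(x)+\sqrt{v(x)}\le b\}.
\]
The parameters $V$ and $S$ are as in Section~\ref{sec:intro}. The integer $U$ is a given upper bound on the optimal value, and our lower bounds hold even for $U=\sum_jp_j$. We assume $S,U\ge1$. Running times count arithmetic operations, comparisons and roundings on numbers whose length is polynomial in the input length. We write $[m]=\{1,\dots,m\}$.

SETH states that for every $\eta>0$ there is a $k$ such that $k$-SAT with $\nu$ variables cannot be solved in time $O(2^{(1-\eta)\nu})$.

\section{An exact algorithm via ordinary binary knapsack problems}\label{sec:union}

Ryu and Park approximate $n$ quadratic functions, one for each coordinate of an ellipsoid. We linearize only one, namely the square of the slack $b-\hat a(x)$. Since the slack is an integer, chords between consecutive integers cause no error.

\begin{theorem}\label{thm:union}
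For an integer $k\ge0$, let
\[
\B_k=\Big\{x\in\{0,1\}^n\ \Big|\ \sum_{j\in N}\big((4k+1)\hat a_j+v_j\big)x_j\le(4k+1)b-2k(2k+1)\Big\}.
\]
Then $\B=\B_0\cup\B_1\cup\dots\cup\B_{\lfloor S/2\rfloor}$.
\end{theorem}

\begin{proof}
Let $s=b-\hat a(x)$ and $\lambda_k(s)=(4k+1)s-2k(2k+1)$, so that $x\in\B_k$ means $v(x)\le\lambda_k(s)$. For every integer $s$,
\[
s^2-\lambda_k(s)=(s-2k)(s-2k-1)\ge0 .
\]
If $x\in\B_k$, then $\lambda_k(s)\ge0$ gives $s\ge0$, and $v(x)\le s^2$. Hence $x\in\B$.

Conversely, let $x\in\B$ and $r=\lceil\sqrt{v(x)}\rceil$. Then $r\le s\le b$, and so $r\le S$. For $k=\lfloor r/2\rfloor$ we obtain $v(x)\le r^2=\lambda_k(r)\le\lambda_k(s)$.
\end{proof}

No other choice of linear inequalities gives a shorter list in the worst case.

\begin{proposition}\label{prop:sharp}
For every integer $S\ge1$, there is an instance with parameter $S$ and integer $v_j$ whose feasible set is not a union of fewer than $\lfloor S/2\rfloor+1$ sets of the form $\{x\in\{0,1\}^n\mid c(x)\le c_0\}$.
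\end{proposition}

\begin{proof}
Let $b=S$ and $k=\lfloor S/2\rfloor$. Take two groups of items, each indexed by $i=0,\dots,k$. Item $i$ has mean $k-i$ in the first group and $S-k-i$ in the second, and it has $v$-value $2i^2$ in both. One more item, with mean $0$ and $v$-value $S^2$, ensures that the parameter equals $S$.

Let $x^{ij}$ select item $i$ of the first group and item $j$ of the second. It is feasible exactly when $2i^2+2j^2\le(i+j)^2$, that is, when $i=j$. Since $x^{ii}+x^{jj}=x^{ij}+x^{ji}$, a halfspace that contains $x^{ii}$ and $x^{jj}$ with $i\ne j$ contains an infeasible vector. Thus the $k+1$ vectors $x^{ii}$ require $k+1$ different sets.
\end{proof}

If the variances are integers, as they are in \cite{RP}, the dependence on $\Omega$ can be reduced as well. We use Jarn\'ik's argument for counting the edges of a convex lattice polygon \cite{Jar}.

\begin{proposition}\label{prop:omega}
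If all $\sigma_j^2$ are integers and $\Omega\ge1$, then $\B$ is a union of $O(\Omega^{1/3}\sqrt V)$ ordinary knapsack sets. Their constraints can be listed in time $O(\Omega\sqrt V+n\,\Omega^{1/3}\sqrt V)$.
\end{proposition}

\begin{proof}
Let $\varphi(i)=\lceil\Omega\sqrt i\rceil-1$ for $i=0,\dots,V$, and let $\hat\varphi$ be the least concave majorant of $\varphi$ on $[0,V]$. It is nondecreasing, and the concavity of the square root gives $\varphi(i)\le\hat\varphi(i)<\Omega\sqrt i$. For an integer $s$, the conditions $s\ge\Omega\sqrt i$ and $s>\hat\varphi(i)$ are therefore equivalent.

Now take $s=b-\hat a(x)$ and $i=\sum_j\sigma_j^2x_j$. As $\hat\varphi$ is the minimum of the affine functions given by its edges, $x$ is feasible exactly when $s$ exceeds one of these functions at $i$. After clearing denominators, each such condition is a knapsack constraint with nonnegative integer weights.

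Suppose there are $k$ edges. They are distinct integer vectors whose widths sum to $V$ and whose heights sum to at most $2\Omega\sqrt V$. At least $k/3$ of them have both width at most $3V/k$ and height at most $6\Omega\sqrt V/k$, and at most one is horizontal. Hence $k/3-1\le18\,\Omega V^{3/2}/k^2$, which gives $k=O(\Omega^{1/3}\sqrt V)$.

Every vertex other than the two endpoints is the leftmost point of the graph of $\varphi$ at its height. It thus has the form $(\lfloor s^2/\Omega^2\rfloor+1,s)$ for an integer $0\le s<\Omega\sqrt V$. A linear-time convex hull scan of these sorted points finds the edges.
\end{proof}

The algorithm solves the BKP over each set of the decomposition and keeps the best solution.

\begin{theorem}\label{thm:alg}
\SOCKP\ can be solved exactly in time $O(nSU)$. Moreover:
\begin{enumerate}
\item[(a)] if all $v_j$ are integers, it can be solved in time $O(nS\min\{U,bS\})$, which is $O(nb^3)$;
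\item[(b)] if all $\sigma_j^2$ are integers and $\Omega\ge1$, it can be solved in time $O(\Omega\sqrt V+nU\,\Omega^{1/3}\sqrt V)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Each knapsack set is contained in $\B$, so its optimal value is at most $U$. Dynamic programming over profits therefore takes time $O(nU)$ per set. If the $v_j$ are integers, then $\B_k$ has integer weights and capacity at most $(2S+1)b$, so dynamic programming over weights takes time $O(nbS)$. Now apply Theorem~\ref{thm:union} and Proposition~\ref{prop:omega}.
\end{proof}

The bound $O(nbS^2)$ in (a) also follows from the standard table indexed by total mean and total variance. The rest of the paper shows that neither term of the minimum in (a) can be improved.

\section{Enforcing agreement with few linear equations}\label{sec:gadget}

We consider a number of \emph{agents}, each of which knows a small part of a long string of digits. Each agent $P$ computes two integers $Y^P$ and $C^P$ from its own data. Our aim is that, subject to a few linear equations, $\sum_PC^P\le(\sum_PY^P)^2$ holds exactly when all agents agree. The number of equations must be an arbitrarily small fraction of the number of digits.

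\subsection{Rows, cells and closed sets}

Fix an integer $m\ge2$ and an even integer $q\ge2$. Let $W=[m]^m$ be the set of words of length $m$, and let $W_i$ consist of the words that begin with $i$. Let $\tau(u_1,\dots,u_m)=(u_2,\dots,u_m,u_1)$. The set of \emph{labels} is $\Lambda=[q]^W$, and we put
\[
A=|\Lambda|,\qquad D=A/2\ge8,\qquad T=mA,\qquad d=TD=mA^2/2 .
\]

A \emph{row} is a pair $(i,y)\in[m]\times\Lambda$, and $i$ is its \emph{level}. For each level $i$, fix one word outside $W_i$. A \emph{block} of level $i$ is a set of $q$ rows of that level whose labels differ only at this word. We number the rows $1,\dots,T$ so that the levels are nondecreasing and each block is consecutive.

A \emph{cell} is a triple $f=(i,y,\alpha)\in[m]\times\Lambda\times\Lambda$. It lies in the \emph{column} $\alpha$ and in the row $(i,y)$, whose number we denote by $t(f)$. The cell has two \emph{addresses} in $\Lambda\times\Lambda$, both obtained from $(y,\alpha)$:
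\begin{itemize}
\item the first by exchanging the entries $y_u$ and $\alpha_u$ for all $u\in W_i$;
\item the second by exchanging the entries $y_u$ and $\alpha_{\tau^{-1}u}$ for all $u\in W_i$.
\end{itemize}
Both maps are bijections for each $i$. Thus every address of either kind belongs to exactly one cell of each level. We write $f\sim_1f'$ for distinct cells with the same first address, and $f\sim_2f'$ for distinct cells with the same second address. Comparing the second components of the addresses shows that
\begin{align}
(i,y,\alpha)\sim_1(i',y',\alpha')&\ \Longrightarrow\ \alpha'_u=y_u\quad\text{for all }u\in W_i,\label{eq:addr1}\\
(i,y,\alpha)\sim_2(i',y',\alpha')&\ \Longrightarrow\ y'_u=\alpha_{\tau^{-1}u}\quad\text{for all }u\in W_{i'}.\label{eq:addr2}
\end{align}

Let $\Gamma$ be a set whose elements are rows and cells. It may contain a row without the cells of that row, and conversely. We call $\Gamma$ \emph{closed} if the following conditions hold.
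\begin{enumerate}
\item[(C1)] If $\Gamma$ contains a row, it contains all rows of the same block.
\item[(C2)] If $\Gamma$ contains the row $t(f)$ and $f'\sim_1f$, it contains every cell $e$ in the column of $f'$ with $t(e)<t(f)$.
\item[(C3)] If $\Gamma$ contains the cell $f$, and $f'\sim_2f$ with $t(f')<t(f)$, it contains the row $t(f')$.
\end{enumerate}
Unions of closed sets are closed. The addresses are designed so that small closed sets exist.

\begin{lemma}\label{lem:closed}
For every $\xi\in\Lambda$, there is a closed set $\Gamma(\xi)$ that contains all rows with label $\xi$ and all cells of column $\xi$, and that has at most $2^mA/q$ rows and at most $2^mAT/q$ cells.
\end{lemma}

\begin{proof}
For a nonempty, strictly decreasing sequence of levels $I=(i_0,\dots,i_j)$, let
\[
\Lambda_I=\{y\in\Lambda\mid y_{\tau^ju}=\xi_u\text{ for every word }u\text{ that begins with }I\}.
\]
This prescribes at least one coordinate, so $|\Lambda_I|\le A/q$. All prescribed coordinates lie in $W_{i_j}$. For every such $I$, put into $\Gamma(\xi)$ the rows $(i_j,y)$ with $y\in\Lambda_I$, and all cells of level at most $i_j$ whose column is in $\Lambda_I$. There are fewer than $2^m$ sequences, which proves the size bounds. Since $\xi\in\Lambda_{(i)}$ for every level $i$, the required rows and cells are present.

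Condition (C1) holds because the labels in a block of level $i_j$ agree on $W_{i_j}$. For (C2), let the row of $f$ be $(i_j,y)$ with $y\in\Lambda_I$. By \eqref{eq:addr1}, the column of $f'$ agrees with $y$ on $W_{i_j}$, and so it is in $\Lambda_I$. Its cells in earlier rows have level at most $i_j$, so they are present.

For (C3), let $f=(i,y,\alpha)$ with $i\le i_j$ and $\alpha\in\Lambda_I$, and let $f'=(i',y',\alpha')$. The two levels are different and $t(f')<t(f)$, so $i'<i$. Hence $I'=(i_0,\dots,i_j,i')$ is strictly decreasing. If $u$ begins with $I'$, then $\tau^{j+1}u\in W_{i'}$, and \eqref{eq:addr2} gives
\[
y'_{\tau^{j+1}u}=\alpha_{\tau^ju}=\xi_u .
\]
Thus $y'\in\Lambda_{I'}$, and the row $(i',y')$ is present.
\end{proof}

\subsection{Agents and balance equations}

Fix a family of $\Pi$ agents, each of which \emph{holds} the elements of some closed set. We assume that every cell $f$ has a designated \emph{owner} $o(f)$, an agent that holds the row $t(f)$ and all cells in the column of $f$. Let $N_t$ and $N_f$ be the numbers of agents that hold row $t$ and cell $f$. By (C1), all rows of a block $\beta$ have the same holders, and we denote their number by $N_\beta$.

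Let $w\ge A$ be an even integer. In the rest of this section, the constants in $O(\cdot)$ depend on $m$, $q$ and $\Pi$, but not on $w$. We identify the columns with the integers $0,\dots,A-1$ in any fixed way. A \emph{state} of agent $P$ consists of
\begin{itemize}
\item a polynomial $R_t^P$ of degree less than $D$ for each row $t$ that $P$ holds, whose coefficients, called \emph{digits}, lie in $\{0,\dots,w/2-1\}$;
\item an integer $z_f^P\in\{0,\dots,A^Dw\}$ for each cell $f$ that $P$ holds.
\end{itemize}
The rows have $d$ digit positions in total.

Suppose that each agent has chosen a state. For a cell $f$ in row $t$ and column $\alpha$, and a holder $P$ of row $t$, put $r_f^P=R_t^P(\alpha)\in\{0,\dots,A^Dw\}$. Let $r_f=r_f^{o(f)}$ be the value of the owner, and let $\bar r_f$ be the average of $r_f^P$ over the holders of row $t$.

A row is \emph{split} if two of its holders chose different polynomials for it. It is \emph{faulty} if it is split, or if $z_f^P\ne r_f$ for some cell $f$ in that row and some holder $P$ of $f$. The states are \emph{consistent} if no row is faulty. Define
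\begin{align*}
F_f^P&=\big(\mathbf 1_{P=o(f)}-1/N_{t(f)}\big)\,r_f^P&&\text{if $P$ holds row $t(f)$},\\
G_f^P&=z_f^P-\mathbf 1_{P=o(f)}\,N_f\,r_f&&\text{if $P$ holds cell $f$}.
\end{align*}
Each of these numbers is $O(w)$ and depends only on the state of $P$. Their sums over the respective holders are
\[
F_f=r_f-\bar r_f,\qquad G_f=\sum_{P\text{ holds }f}(z_f^P-r_f).
\]
Both sums vanish unless row $t(f)$ is faulty. We call the states \emph{balanced} if
\begin{equation}\label{eq:bal}
F_f+\sum_{f'\sim_1f}F_{f'}=0\quad\text{and}\quad G_f+\sum_{f'\sim_2f}G_{f'}=0\qquad\text{for every cell }f .
\end{equation}
Consistent states are balanced. There is one distinct equation for each address of each kind, so \eqref{eq:bal} consists of only $2A^2=4d/m$ equations.

\subsection{The quadratic inequality}

We assign decreasing scales to the rows. Let $\kappa_T=\Pi!\,w^2$. For $t<T$, let $\kappa_t=w^D\kappa_{t+1}$ if rows $t$ and $t+1$ lie in the same block, and $\kappa_t=w^{3D}\kappa_{t+1}$ otherwise. Then
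\begin{equation}\label{eq:E}
\kappa_1w^D=\Pi!\,w^{E+2-2D}=O(w^E),\qquad\text{where }E=d+2d/q .
\end{equation}
Put $\theta_t=\kappa_t^2/w^3$, and write $\theta_f=\theta_{t(f)}$ for a cell $f$. For a block $\beta$ and its holders $P$, let
\[
X_\beta^P=\sum_{t\in\beta}\kappa_tR_t^P(w),\qquad \bar X_\beta=\frac1{N_\beta}\sum_PX_\beta^P,\qquad\text{and put}\quad Y=\sum_\beta\bar X_\beta .
\]

Let $L_\alpha$ be the value at $w$ of the Lagrange basis polynomial of the node $\alpha$ among the nodes $0,\dots,A-1$. It equals $\pm\binom w\alpha\binom{w-\alpha-1}{A-1-\alpha}$, so it is an integer with $|L_\alpha|\le w^{2D-1}$. We write $e\prec f$ if the cells $e$ and $f$ lie in the same column $\alpha$ and the block of $t(e)$ strictly precedes that of $t(f)$. In this case we put $g_{ef}=2\kappa_{t(e)}\kappa_{t(f)}L_\alpha$. Since $\kappa_{t(f)}\le w^{-3D}\kappa_{t(e)}$,
\begin{equation}\label{eq:g}
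|g_{ef}|\,w^2\le2\theta_ew^{4-D}\le2\theta_e/w .
\end{equation}

The product of the averaged polynomials of two rows has degree less than $A$. Its value at $w$ is therefore obtained by interpolation from its values at the columns, which gives
\begin{equation}\label{eq:square}
Y^2=\sum_\beta\bar X_\beta^2+\sum_{e\prec f}g_{ef}\,\bar r_e\,\bar r_f .
\end{equation}
We now define $C=C_1+\dots+C_5$, where
\begin{align*}
C_1&=\sum_\beta\frac1{N_\beta}\sum_{P\text{ holds }\beta}(X_\beta^P)^2,\\
C_2&=\sum_{e\prec f}g_{ef}\,z_e^{o(f)}\,r_f,\\
C_3&=\sum_f\ \sum_{f'\sim_1f}\ \sum_{\substack{e\prec f'\\ t(e)<t(f)}}g_{ef'}\sum_{P\text{ holds }t(f)}z_e^PF_f^P,\\
C_4&=\sum_f\theta_f\sum_{P\text{ holds }f}\big((z_f^P)^2-r_f^2\big),\\
C_5&=\sum_f\ \sum_{\substack{f'\sim_2f\\ t(f')<t(f)}}2\theta_{f'}\sum_{P\text{ holds }f}r_{f'}^PG_f^P .
\end{align*}
The sums $C_1$ and $C_2$ imitate \eqref{eq:square}, and $C_4$ penalizes wrong values in cells. The sums $C_3$ and $C_5$ compensate for the sharing of each equation by $m$ cells. They are well defined by (C2) and (C3), respectively.

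Assign the terms $-\theta_fr_f^2$ of $C_4$ to $o(f)$. Then every term of $Y$ and of $C$ depends on the state of a single agent. Collecting terms, we can write
\begin{equation}\label{eq:local}
Y=\sum_PY^P,\qquad C=\sum_PC^P,\qquad |Y^P|=O(w^E),\qquad|C^P|=O(w^{2E}),
\end{equation}
where $Y^P$ and $C^P$ are functions of the state of $P$. They are integers because $\Pi!\,w^2$ divides every $\kappa_t$. The size bounds follow from \eqref{eq:E} and \eqref{eq:g}.

\begin{lemma}\label{lem:key}
Let $w$ be sufficiently large in terms of $m$, $q$ and $\Pi$. If the states are balanced, then $C\ge Y^2$, with equality exactly when they are consistent.
\end{lemma}

\begin{proof}
We measure the disagreement by
\[
Q_1=\sum_\beta\frac1{N_\beta}\sum_{P\text{ holds }\beta}(X_\beta^P-\bar X_\beta)^2,\qquad
Q_2=\sum_f\theta_f\sum_{P\text{ holds }f}(z_f^P-r_f)^2,
\]
and $Q=Q_1+Q_2$. We will show that $C-Y^2=Q+O(Q/w)$.

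Suppose that $P$ and $P'$ chose different polynomials for a row $t$ of block $\beta$. The digits of the block occupy consecutive positions in base $w$. The leading position at which $P$ and $P'$ differ has weight at least $\kappa_t$. The lower positions contribute less than half of that weight, because any two digits differ by at most $w/2-1$. Thus $|X_\beta^P-X_\beta^{P'}|\ge\kappa_t/2$, and $Q_1\ge\kappa_t^2/(16\Pi)$. Also, $z_f^P\ne r_f$ implies $Q_2\ge\theta_f$. Therefore
\begin{equation}\label{eq:Q}
\kappa_t^2=O(Q)\ \text{ if row $t$ is split},\qquad\theta_t=O(Q)\ \text{ if row $t$ is faulty}.
\end{equation}
In particular, $Q=0$ exactly when the states are consistent. All sums below have $O(1)$ terms, so it suffices to bound the errors one term at a time.

\emph{The sum $C_1$.} By the definition of $\bar X_\beta$,
\begin{equation}\label{eq:c1}
C_1=\sum_\beta\bar X_\beta^2+Q_1 .
\end{equation}

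\emph{The sums $C_2$ and $C_3$.} Replace each $z_e^P$ by $\bar r_e$ in both sums. A term changes only if row $t(e)$ is faulty. The change is then $O(|g|w^2)$, where $g$ is its coefficient, and this is $O(\theta_e/w)=O(Q/w)$ by \eqref{eq:g} and \eqref{eq:Q}. After the replacement, the terms of $C_3$ are $g_{ef'}\bar r_eF_f$.

Next, add to $C_3$ the corresponding terms with $t(e)\ge t(f)$. Such a term vanishes unless row $t(f)$ is faulty. In that case it is $O(\theta_e/w)=O(\theta_f/w)=O(Q/w)$. Using \eqref{eq:bal}, we obtain
\[
C_3=\sum_{e\prec f'}g_{ef'}\,\bar r_e\sum_{f\sim_1f'}F_f+O(Q/w)=-\sum_{e\prec f'}g_{ef'}\,\bar r_eF_{f'}+O(Q/w).
\]
Since $r_f-F_f=\bar r_f$, it follows that
\begin{equation}\label{eq:c23}
C_2+C_3=\sum_{e\prec f}g_{ef}\,\bar r_e\,\bar r_f+O(Q/w).
\end{equation}

\emph{The sums $C_4$ and $C_5$.} The identity $z^2-r^2=(z-r)^2+2r(z-r)$ gives
\[
C_4=Q_2+\sum_f2\theta_fr_fG_f .
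\]
In $C_5$, replace each $r_{f'}^P$ by $r_{f'}$. A term changes only if row $t(f')$ is split. The change is then $O(\theta_{f'}w^2)=O(\kappa_{t(f')}^2/w)=O(Q/w)$. After the replacement, the terms of $C_5$ are $2\theta_{f'}r_{f'}G_f$.

Next, add the corresponding terms with $t(f')>t(f)$. Such a term vanishes unless row $t(f)$ is faulty. In that case it is $O(\theta_{f'}w^2)=O(\theta_fw^{2-2D})=O(Q/w)$. Cells with $f\sim_2f'$ never share a row, so all such pairs are now included. Using \eqref{eq:bal} again,
\[
C_5=\sum_{f'}2\theta_{f'}r_{f'}\sum_{f\sim_2f'}G_f+O(Q/w)=-\sum_{f'}2\theta_{f'}r_{f'}G_{f'}+O(Q/w).
\]
Hence $C_4+C_5=Q_2+O(Q/w)$.

Adding this to \eqref{eq:c1} and \eqref{eq:c23}, and subtracting \eqref{eq:square}, gives $C-Y^2=Q+O(Q/w)$. For large $w$ we conclude that $Q/2\le C-Y^2\le2Q$, which proves the lemma.
\end{proof}

\section{Lower bounds on the running time of exact algorithms}\label{sec:lower}

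We now turn the states of the agents into items. The slack of the capacity constraint will represent $Y$, and the total variance will represent $C$.

\begin{proposition}\label{prop:red}
Fix $\gamma>0$, $0<\varepsilon<1$ and $k\ge3$. There is an integer $d\ge1/\varepsilon$ with the following property. Given a $k$-CNF formula with a sufficiently large number $\nu$ of variables, put $d'=\lfloor\gamma d\rfloor$ and $w=2^{1+\lceil\nu/(d+d')\rceil}$. In time $w^{\varepsilon d}\nu^{O(1)}$, one can construct an integer $p^*$ and an instance of \SOCKP\ with $\Omega=1$ and integer variances, whose optimal value is at least $p^*$ exactly when the formula is satisfiable. The instance satisfies
\begin{align*}
n&=O(w^{\varepsilon d}),&\textstyle\sum_jv_j&=O(w^{(2+3\varepsilon)d}),\\
\textstyle\sum_jp_j&=O(w^{(\gamma+2\varepsilon)d}),&b&=O(w^{(\max\{1,\gamma-1\}+2\varepsilon)d}),
\end{align*}
where the constants depend only on $\gamma$, $\varepsilon$ and $k$.
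\end{proposition}

\begin{proof}
We use the construction of Section~\ref{sec:gadget} with $m=\lceil8/\varepsilon\rceil$. As $d$ grows with $q$, we can choose an even $q$ such that
\begin{equation}\label{eq:q}
3k\,2^m/q+k/d\le\varepsilon .
\end{equation}
Then $d\ge1/\varepsilon$, $E\le(1+\varepsilon)d$, and $2A^2+2\le8d/m\le\varepsilon d$.

\emph{Agents.} In addition to the $d$ digit positions of the rows, take $d'$ \emph{free} positions, also with values in $\{0,\dots,w/2-1\}$. Distribute the variables among the $d+d'$ positions, at most $\log_2(w/2)$ to each. The binary expansion of a digit then encodes an assignment to the variables of its position. There are two kinds of agents.
\begin{itemize}
\item Each cell $(i,y,\alpha)$ has an owner, which holds $\Gamma(y)\cup\Gamma(\alpha)$.
\item Each nonempty set $J$ of at most $k$ positions has a \emph{tester}. It holds the union of the sets $\Gamma(y)$ over all rows $(i,y)$ that contain a position of $J$. Its state also includes a value for each free position in $J$. We admit only those states that satisfy every clause whose variables all belong to positions of $J$.
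\end{itemize}
The number $\Pi$ of agents does not depend on $\nu$, so Lemma~\ref{lem:key} applies for large $\nu$.

We create one item for each admitted state of each agent. By Lemma~\ref{lem:closed}, a set $\Gamma(\xi)$ contributes at most $2^mA(D+T)/q\le3\cdot2^md/q$ numbers to a state, each with $O(w)$ possible values. Hence \eqref{eq:q} gives $n=O(w^{\varepsilon d})$. Number the agents $0,\dots,\Pi-1$, and let $P(j)$ be the agent of item $j$. Let $Y^{(j)}$ and $C^{(j)}$ be the values in \eqref{eq:local} for the state of item $j$.

\emph{Equations.} For a free position $i$, let $\zeta_i^P$ be the values chosen by the testers $P$ whose sets contain $i$. Let $\zeta_i$ be the value chosen by the tester of $\{i\}$. We impose
\begin{equation}\label{eq:free}
\sum_P(\zeta_i^P-\zeta_i)=0\quad(i\in[d']),\qquad\sum_{i\in[d']}\sum_P\big((\zeta_i^P)^2-\zeta_i^2\big)=0 .
\end{equation}
Together these give $\sum_{i,P}(\zeta_i^P-\zeta_i)^2=0$. Thus they hold exactly when the testers agree on all free positions.

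Multiply the equations \eqref{eq:bal} by $\Pi!$. Each equation of \eqref{eq:bal} and \eqref{eq:free} then has the form $\sum_Pc^P=0$, where $c^P$ is an integer determined by the state of $P$. We have $|c^P|=O(w^2)$ in the last equation of \eqref{eq:free}, and $|c^P|=O(w)$ in all others. A system of such equations $\sum_Pc_i^P=0$, with integer bounds $|c_i^P|\le K_i$, is equivalent to the single equation
\[
\sum_P\sum_ic_i^P\prod_{i'<i}(\Pi K_{i'}+1)=0 .
\]
Indeed, the first nonzero sum $\sum_Pc_i^P$, if there is one, is not divisible by $\Pi K_i+1$.

In this way, combine $d''=\min\{d',2d\}$ of the $d'$ linear equations in \eqref{eq:free} into one equation, and let $l_j$ be the contribution of item $j$ to it. Combine all remaining equations, including \eqref{eq:bal}, into a second one with contributions $h_j$. Then
\[
|l_j|=O(w^{d''}),\qquad|h_j|=O(w^{2A^2+2+d'-d''})=O(w^{\varepsilon d+d'-d''}).
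\]

\emph{One item per agent.} Let $\Delta=\Pi+1$ and $M_1=1+\Pi\max_j|h_j|$, and put
\[
\tilde h_j=M_1(\Delta^\Pi+\Delta^{P(j)})+h_j,\qquad h^*=M_1\sum_{P=0}^{\Pi-1}(\Delta^\Pi+\Delta^P).
\]
We have $\tilde h_j\ge M_1\Delta^\Pi$ and $h^*<M_1\Delta^{\Pi+1}$. Hence $\tilde h(x)\le h^*$ implies that $x$ selects at most $\Pi$ items. If $\tilde h(x)=h^*$, then reduction modulo $M_1$ gives $h(x)=0$. The expansion in base $\Delta$ then shows that $x$ selects exactly one item of each agent. Conversely, these two properties imply $\tilde h(x)=h^*$.

\emph{The instance.} Let $Y_0$ be the least positive integer such that $Y_0\ge4|Y^{(j)}|$ and $Y_0^2\ge2(|C^{(j)}|+|l_j|)$ for all $j$. By \eqref{eq:local} and $d''\le2E$, we have $Y_0=O(w^E)$. With $M_2=1+\Pi\max_j|l_j|$ and $M_3=2\Pi Y_0+1$, define
\begin{align*}
p_j&=M_2\tilde h_j+l_j,&p^*&=M_2h^*,\\
\hat a_j&=M_3\tilde h_j+Y_0-Y^{(j)},&b&=M_3h^*+2\Pi Y_0,\\
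v_j=\sigma_j^2&=\Pi Y_0^2+2\Pi Y_0Y^{(j)}+C^{(j)}+l_j .
\end{align*}
These are nonnegative integers with $\hat a_j\le b$. They satisfy
\[
v_j=O(w^{2E}),\qquad p_j=O(w^{\varepsilon d+d'}),\qquad b=O(w^{E+\varepsilon d+d'-d''}).
\]
Since $d'-d''\le\max\{0,\gamma-2\}d$, the stated size bounds follow. Each state can be tested and converted into an item in time $\nu^{O(1)}$.

\emph{Correctness.} If $\tilde h(x)=h^*$, then $x$ chooses one state for every agent. For these states,
\begin{equation}\label{eq:slack}
b-\hat a(x)=\Pi Y_0+Y\ge0,\qquad v(x)-\big(b-\hat a(x)\big)^2=C-Y^2+l(x).
\end{equation}

Suppose that the formula has a satisfying assignment. Encode it by digits, and give every agent the true digits and the true polynomial values in its cells. These states are admitted and consistent, and they satisfy \eqref{eq:bal} and \eqref{eq:free}. The corresponding $x$ has $\tilde h(x)=h^*$ and $l(x)=0$, and Lemma~\ref{lem:key} gives $C=Y^2$. By \eqref{eq:slack}, $x$ is feasible, and its profit is $p^*$.

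Conversely, let $x$ be feasible with $p(x)\ge p^*$. From
\[
M_3\tilde h(x)\le\hat a(x)\le b<M_3(h^*+1)
\]
we obtain $\tilde h(x)\le h^*$. So $x$ has at most $\Pi$ items, and $|l(x)|<M_2$. Now $p(x)\ge p^*$ forces $\tilde h(x)=h^*$ and $l(x)\ge0$. Thus $x$ chooses one state for every agent and $h(x)=0$, so the states are balanced.

Lemma~\ref{lem:key} gives $C-Y^2\ge0$, while feasibility and \eqref{eq:slack} give $C-Y^2+l(x)\le0$. Therefore $C=Y^2$ and $l(x)=0$. The states are consistent by Lemma~\ref{lem:key}, and all equations \eqref{eq:free} hold. Hence all agents use the digits of a single assignment. Every clause is checked by some tester, so this assignment satisfies the formula.
\end{proof}

The losses in Proposition~\ref{prop:red} can be made arbitrarily small, independently of $k$. This yields our main result.

\begin{theorem}\label{thm:lower}
Assume SETH, and fix $\gamma>0$ and $0<\delta<1$. No algorithm solves in time $O(Z^{1+\gamma-\delta})$, for all $Z$, the instances of \SOCKP\ with $\Omega=1$ and integer variances that satisfy
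\[
n\le Z^\delta,\qquad\sqrt V\le Z,\qquad\sum_jp_j\le Z^\gamma,\qquad b\le Z^{\max\{1,\gamma-1\}} .
\]
\end{theorem}

\begin{proof}
Write $\varepsilon'=3\varepsilon\max\{1,1/\gamma\}$, and choose $0<\varepsilon<\delta$ so small that
\[
\mu:=\frac{(1+\varepsilon')(1+\gamma-\delta)}{1+\gamma-\varepsilon}<1 .
\]
For any $k\ge3$, apply Proposition~\ref{prop:red} and put $Z=w^{(1+\varepsilon')d}$. For large $\nu$, the instance satisfies the four inequalities of the theorem.

We have $w^{d+d'}=O(2^\nu)$ and $d+d'\ge(1+\gamma-\varepsilon)d$. The assumed algorithm therefore takes time $O(Z^{1+\gamma-\delta})=O(2^{\mu\nu})$, and the construction takes time $2^{\varepsilon\nu}\nu^{O(1)}$. Both $\mu$ and $\varepsilon$ are less than $1$ and independent of $k$. This contradicts SETH.
\end{proof}

Time in Theorem~\ref{thm:lower} and its corollaries is measured in any standard model for which SETH is assumed. All numbers in these instances have $O(\log Z)$ bits, so arithmetic adds only polylogarithmic factors to the bounds of Theorem~\ref{thm:alg}.

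To compare the two theorems, consider instances with $S\le Z$, $U\le Z^{\gamma_1}$ and $b\le Z^{\gamma_2}$, where $\gamma_1>0$ and $\gamma_2\ge1$. Theorem~\ref{thm:alg}(a) solves them in time $O(nZ^{1+\gamma})$ with $\gamma=\min\{\gamma_1,\gamma_2+1\}$. This class contains the instances of Theorem~\ref{thm:lower} for the same $\gamma$. Hence the exponent $1+\gamma$ is optimal for all $\gamma_1$ and $\gamma_2$.

The choice $\Omega=1$ is not essential. If $\Omega^2=c_1/c_2$ for fixed positive integers $c_1$ and $c_2$, multiply the means and the capacity by $c_1$ and the variances by $c_1c_2$. The feasible set is unchanged.

We record the two most notable cases.

\begin{corollary}\label{cor:times}
Assume SETH. For no constants $c$ and $\delta>0$ can \SOCKP\ with $\Omega=1$ and integer variances be solved in time
\[
O\big((nU)^c\,S^{1-\delta}\big)\qquad\text{or in time}\qquad O\big(n^c\,b^{3-\delta}\big).
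\]
\end{corollary}

\begin{proof}
We may assume $c\ge1$ and $\delta<1$. We apply Theorem~\ref{thm:lower} with a constant $\delta_0$ in place of $\delta$. For the first bound, take $\gamma=\delta_0=\delta/(2c)$. The running time is then $O(Z)=O(Z^{1+\gamma-\delta_0})$. For the second, take $\gamma=2$ and $\delta_0=\delta/(c+1)$. Then $b\le Z$, and the running time is $O(Z^{3-\delta_0})$.
\end{proof}

Finally, we consider inputs that list standard deviations instead of variances. Finite decimals occur in the experiments of \cite{RP}, and integers in its analysis.

\begin{corollary}\label{cor:sigma}
Assume SETH. Corollary~\ref{cor:times} also holds for instances with integer means and standard deviations that are finite decimals. For instances with integer means and integer standard deviations, no algorithm has running time $O((nU)^cS^{1/2-\delta})$ for constants $c$ and $\delta>0$.
\end{corollary}

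\begin{proof}
Take an instance as in Theorem~\ref{thm:lower}. Let $K$ be the least power of ten that exceeds $2n\sqrt V$, and replace $\sigma_j$ by $\lfloor K\sigma_j\rfloor/K$. This lowers each $v(x)$ by at most $2n\sqrt V/K<1$. Both $(b-\hat a(x))^2$ and the original $v(x)$ are integers, so the feasible set is unchanged. None of $n$, $U$, $S$ and $b$ increases, which proves the first statement.

Now multiply the means, the new standard deviations and the capacity by $K$. All data become integers, and $S=O(nZ^2)$. We may assume $\delta<1/2$. An algorithm as in the second statement would then take time $O((nU)^{c+1}Z^{1-2\delta})$. This is excluded as in the proof of Corollary~\ref{cor:times}.
\end{proof}

\section{Conclusion}\label{sec:concl}

We showed that the feasible set of \SOCKP\ is a union of $\lfloor S/2\rfloor+1$ ordinary knapsack sets, and that this number cannot be reduced. The resulting algorithm improves the bound of Ryu and Park by a factor of at least $n^{1.5}$, under weaker integrality assumptions. For integer means and variances and fixed $\Omega$ with rational square, we proved under SETH that the dependence $S\min\{U,bS\}$ on the numerical data is optimal up to subpolynomial factors.

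Three questions remain. For integer standard deviations, the best exponent of $S$ lies between $1/2$ and $1$, and we do not know its value. Our lower bounds treat $\Omega$ as a constant, so they do not decide whether the factor $\Omega^{1/3}$ in Theorem~\ref{thm:alg}(b) is necessary. They also ignore polynomial factors in $n$, which might be reduced by sharing work between the knapsack problems of the decomposition.

\begin{thebibliography}{99}
\bibitem{ABHS} Abboud, A., Bringmann, K., Hermelin, D., Shabtay, D.: SETH-based lower bounds for Subset Sum and Bicriteria Path. ACM Trans. Algorithms 18(1), 6:1--6:22 (2022)
\bibitem{Beh} Behrend, F.A.: On sets of integers which contain no three terms in arithmetical progression. Proc. Natl. Acad. Sci. USA 32, 331--332 (1946)
\bibitem{BS} Bertsimas, D., Sim, M.: Robust discrete optimization under ellipsoidal uncertainty sets. Working paper, MIT (2004)
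\bibitem{BDW} Bringmann, K., D\"urr, A., W\k{e}grzycki, K.: Tight (S)ETH-based lower bounds for pseudopolynomial algorithms for bin packing and multi-machine scheduling. arXiv:2603.12999 (2026)
\bibitem{CE} Calafiore, G.C., El Ghaoui, L.: On distributionally robust chance-constrained linear programs. J. Optim. Theory Appl. 130, 1--22 (2006)
\bibitem{Car} Carstensen, P.J.: The complexity of some problems in parametric linear and combinatorial programming. Ph.D. thesis, University of Michigan (1983)
\bibitem{DKM} Doron-Arad, I., Kulik, A., Manurangsi, P.: Fine grained lower bounds for multidimensional knapsack. arXiv:2407.10146 (2024)
\bibitem{GR} Goyal, V., Ravi, R.: A PTAS for the chance-constrained knapsack problem with random item sizes. Oper. Res. Lett. 38, 161--164 (2010)
\bibitem{Han} Han, J., Lee, K., Lee, C., Choi, K.S., Park, S.: Robust optimization approach for a chance-constrained binary knapsack problem. Math. Program. 157, 277--296 (2016)
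\bibitem{IP} Impagliazzo, R., Paturi, R.: On the complexity of $k$-SAT. J. Comput. Syst. Sci. 62, 367--375 (2001)
\bibitem{Jar} Jarn\'ik, V.: \"Uber die Gitterpunkte auf konvexen Kurven. Math. Z. 24, 500--518 (1926)
\bibitem{KPP} Kellerer, H., Pferschy, U., Pisinger, D.: Knapsack Problems. Springer, Berlin (2004)
\bibitem{KL} Kim, J., Lee, K.: Non-convex relaxation and 1/2-approximation algorithm for the chance-constrained binary knapsack problem. arXiv:2403.06686 (2024)
\bibitem{MS} Mulmuley, K., Shah, P.: A lower bound for the shortest path problem. J. Comput. Syst. Sci. 63, 253--267 (2001)
\bibitem{Nik} Nikolova, E.: Approximation algorithms for reliable stochastic combinatorial optimization. In: APPROX/RANDOM 2010, pp. 338--351 (2010)
\bibitem{RP} Ryu, J., Park, S.: Robust solutions for stochastic and distributionally robust chance-constrained binary knapsack problems. arXiv:2105.11875 (2021)
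\bibitem{SRS} Shabtai, G., Raz, D., Shavitt, Y.: A relaxed FPTAS for chance-constrained knapsack. In: ISAAC 2018, LIPIcs 123, 72:1--72:12 (2018)
\bibitem{Toom} Toom, A.L.: The complexity of a scheme of functional elements realizing the multiplication of integers. Soviet Math. Dokl., 714--716 (1963)
\end{thebibliography}

\end{document}
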